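# PRIVATE DENSEST SUBMATRIX SELECTION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that the batched incremental greedy mechanism is $\varepsilon$-differentially private and finds a $k\times k$ block of an $n\times n$ Gaussian matrix whose average is at least a $\frac{2\sqrt2}{3}-o(1)$ fraction of the optimum. This is the main theorem of Anonymous (2027), and we prove it for the same mechanism under the same hypotheses. The original argument develops moderate-deviation lower bounds for clipped sums and controls the clipping loss with Harris's inequality. We replace both by one moment-generating-function estimate, which shows that clipping barely changes the score of any candidate. The same proof shows that the privacy budget need not be split among the steps, and it lowers the threshold at fixed $\varepsilon$ from $k\gg\log n\cdot\log(k\log n)$ to the optimal order $k\gg\log n$.

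## 1 INTRODUCTION

The densest submatrix problem asks for $k$ rows and $k$ columns of an $n\times n$ matrix whose intersection has the largest average. For i.i.d. standard Gaussian entries the optimum is asymptotically $\eta_{\rm OPT}=2\sqrt{\log n/k}$ (Bhamidi et al., 2017). The incremental greedy procedure (IGP) of Gamarnik & Li (2018) reaches $\eta_{\rm ALG}=\frac{2\sqrt2}{3}\eta_{\rm OPT}$, and no online algorithm does better (Bhamidi et al., 2026). Anonymous (2027) showed that this value can be reached while keeping each entry private. Their mechanism $\mathcal M_{\rm BIG}$ clips the entries and grows the block in batches, choosing each batch with the exponential mechanism.

Our main contribution is a simpler proof of that theorem. The original proof takes the best *clipped* score as the benchmark for each step. It must therefore show that clipped sums have Gaussian extremes, and then that the selected entries have lost little to clipping. We take the *true* scores as the benchmark, and these are exactly Gaussian. Clipping moves every score in the pool by a negligible amount, so a nearly best choice for the clipped scores is a nearly best choice for the true ones. Table 1 lists what this removes.

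Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Anonymous (2027).

| task | **original proof** | **this proof** |
|---|---|---|
| benchmark | moderate deviations by change of measure, then order statistics (C.8, C.9) | maximum of i.i.d. Gaussians |
| clipping | clipped moments, Harris's inequality, monotonicity of selection probabilities (C.3, C.11–C.14) | one maximal inequality (Lemma 3.4) |
| conclusion | union bound over the steps, then a separate argument for the mean | one bound on the expected shortfall |

The argument also gives more. Different steps read different entries, so each can spend the whole budget, and the IGP can be privatized with no batching. This reaches $(1-o(1))\eta_{\rm ALG}$ whenever $k\to\infty$ and $k\gg\log n/\min\{\varepsilon,\varepsilon^2\}$ (Corollary 3.3).

Our scope is the main theorem. We do not reprove the separate finite-$n$ bound of Anonymous (2027, Proposition 3.3), which has failure probability $1/n$, or their extension to sub-Gaussian entries.

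### 1.1 Further related work

The mechanism and its schedule are due to Anonymous (2027), whose proof is the only earlier one we know. Like that proof, ours uses the fresh index groups and the Riemann sum of Gamarnik & Li (2018) and Bhamidi et al. (2026).

The other tools are standard, and we derive what we need of each. The exponential mechanism is from McSherry & Talwar (2007). Its entropy bound appears, for example, in Bassily et al. (2016), and its sampling over subsets in Chen et al. (1994). Bounding a maximum by exponential moments is classical (Boucheron et al., 2013, Section 2.5), and the comparison of two uniformly close objectives is familiar from empirical risk minimization. The privacy argument is parallel composition (McSherry, 2009), in an adaptive form such as that of Qiu & Yi (2022).

### 1.2 Outline

Section 2 fixes notation. Section 3 defines the mechanism and states the theorem and the two lemmas behind it. Appendix A proves the lemmas, and Appendix B deduces the theorem.

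## 2 PROBLEM FORMULATION

### 2.1 The densest submatrix problem

For $I,J\subseteq[n]$, let $\mathrm{Sum}(G_{I,J})$ and $\mathrm{Ave}(G_{I,J})$ be the sum and the average of the entries of $G\in\mathbb R^{n\times n}$ on $I\times J$. In utility statements these entries are i.i.d. $N(0,1)$, with density $\phi$. As in Anonymous (2027), we assume $n\ge4k$ and $k=\exp(o(\log n))$, and limits are taken as $n\to\infty$. We write $y_+=\max\{y,0\}$ and
$$L:=\log n,\qquad x:=\sqrt{L/k},\qquad N:=\lfloor n/(4k)\rfloor .$$
Thus $\eta_{\rm OPT}=2x$, $\eta_{\rm ALG}=\frac43\sqrt2\,x$ and $N=n^{1-o(1)}$. For i.i.d. standard Gaussians $Z_1,Z_2,\dots$, set
$$\gamma_n:=\mathbb E\Big(\sqrt2-L^{-1/2}\max_{i\le N}Z_i\Big)_+ .$$

### 2.2 Differential privacy and the selection mechanism

**Definition 2.1 (Entry-level privacy).** A mechanism is *$\varepsilon$-DP* if, on every real input, replacing one entry by any real number multiplies the probability of each set of outputs by at most $e^\varepsilon$.

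Given a clipping level $\theta>0$, let $\widetilde G_{ij}:=\max(-\theta,\min(\theta,G_{ij}))$.

**Definition 2.2 (Subset selection).** Given rows $I$, a pool of columns $P$, a size $s$ and a budget $\varepsilon_0$, the mechanism $\mathcal M_{\rm sel}(I,P,s,\varepsilon_0)$ draws an $s$-subset $S\subseteq P$ with probability
$$\pi(S)\propto\exp\big(\beta\,\mathrm{Sum}(\widetilde G_{I,S})\big),\qquad \beta:=\frac{\varepsilon_0}{4\theta}.$$
Rows are selected by applying the same rule to the transpose.

## 3 THE BATCHED INCREMENTAL GREEDY MECHANISM

### 3.1 The mechanism

For a number of batches $B\ge1$, let $\kappa:=\lfloor k/(B+1)\rfloor$. The batch sizes are $\kappa_1=\dots=\kappa_{B-1}:=\kappa$ and $\kappa_B:=k-B\kappa$. The pools are
$$Q_b:=\{p_{b-1}+1,\dots,p_b\},\qquad p_0:=\kappa,\qquad p_b:=\lfloor(b\kappa+1)n/k\rfloor\quad(1\le b\le B).$$

**Algorithm 1** $\mathcal M_{\rm BIG}$ (Anonymous, 2027), with parameters $B,\theta,\varepsilon_0$

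1. Set $I_0=J_0=[\kappa]$.
2. For $b=1,\dots,B$:
   - *Column step.* Draw columns $S_b\leftarrow\mathcal M_{\rm sel}(I_{b-1},Q_b,\kappa_b,\varepsilon_0)$ and set $J_b=J_{b-1}\cup S_b$.
   - *Row step.* Draw rows $R_b\leftarrow\mathcal M_{\rm sel}(J_b,Q_b,\kappa_b,\varepsilon_0)$ and set $I_b=I_{b-1}\cup R_b$.
3. Return $(I_B,J_B)$.

We denote the value of the output by $V:=\mathrm{Ave}(G_{I_B,J_B})$.

### 3.2 Main result

**Theorem 3.1 (Anonymous, 2027, Theorem 3.2).** *Take $\theta=\theta_n:=\max\{1,\sqrt{2\log(k\log n)}\}$ and $\varepsilon_0=\varepsilon/(2B)$, and assume*
$$B\to\infty,\qquad B\ll\frac{\varepsilon\sqrt k}{\theta_n\sqrt{\log n}},\qquad B\le\sqrt{k/3},\qquad \kappa\gg\theta_n^2\log n .$$
*Then $\mathcal M_{\rm BIG}$ is $\varepsilon$-DP on all real inputs. For each fixed $\delta>0$,*
$$\Pr\Big[V\ge\Big(\tfrac{2\sqrt2}{3}-\delta\Big)\eta_{\rm OPT}\Big]\to1,$$
*and $\mathbb EV\ge(\frac{2\sqrt2}{3}-\delta)\eta_{\rm OPT}$ for all large $n$. The mechanism is online and uses $O(nk)$ real arithmetic operations.*

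Both utility claims follow from a single finite-$n$ inequality. Define
$$\Gamma:=\gamma_n+\frac{6\max\{1,x\}}{\theta}+\frac{4\theta x}{\varepsilon_0}.\tag{1}$$
The three terms account for the finite pool, for clipping and for privacy.

**Proposition 3.2 (Rate for Theorem 3.1, proved in Appendix B).** *Let $\theta,\varepsilon_0>0$, and let $B\ge1$ satisfy either $B\le\sqrt{k/3}$ or $B=k-1$. Then $\mathcal M_{\rm BIG}$ is $\varepsilon_0$-DP, is online, uses $O(nk)$ operations, and satisfies*
$$\mathbb E(\eta_{\rm ALG}-V)_+\le\Big(\frac4B+\Gamma\Big)\eta_{\rm OPT}.$$

### 3.3 Why batching is not needed

The privacy parameter in Proposition 3.2 is $\varepsilon_0$, where sequential composition would give $2B\varepsilon_0$. Extra steps therefore cost nothing. We may take $B=k-1$, which is the IGP with each arg-max replaced by the exponential mechanism.

**Corollary 3.3 (Unbatched mechanism, proved in Appendix B).** *Suppose $k\to\infty$ and $k\gg\log n/\min\{\varepsilon,\varepsilon^2\}$. All conclusions of Theorem 3.1 hold with $B=k-1$, $\varepsilon_0=\varepsilon$ and $\theta=\sqrt{\varepsilon\max\{1,x\}/x}$.*

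This threshold has the optimal order. Anonymous (2027, Section 4.1) shows that every $\varepsilon$-DP mechanism has expected value $O(\min\{\varepsilon,\sqrt\varepsilon\})$, so a constant fraction of $\eta_{\rm OPT}$ requires $k=\Omega(\log n/\min\{\varepsilon,\varepsilon^2\})$. We use their bound only for this comparison.

### 3.4 What clipping costs

Consider one step. Fix a set $I$ of $r\le k$ rows and a pool $P\subseteq[n]$, with $G_{I,P}$ i.i.d. $N(0,1)$. The true and clipped scores of a column $j\in P$ are
$$z_j:=\sum_{i\in I}G_{ij},\qquad u_j:=\sum_{i\in I}\widetilde G_{ij}.$$

**Lemma 3.4 (Uniform clipping error).** *The error $D:=\max_{j\in P}|z_j-u_j|$ satisfies*
$$\mathbb ED\le\frac{3\max\{1,x\}}{\theta}\sqrt{kL}.$$

The best columns have scores of order $\sqrt{kL}$ in a typical step. So when $k\ge\log n$, any $\theta\to\infty$ makes the error negligible. The bound covers all columns at once, so we never need to know how the selection correlates with the clipped entries.

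**Lemma 3.5 (One step).** *If $|P|\ge sN$ and $S\leftarrow\mathcal M_{\rm sel}(I,P,s,\varepsilon_0)$, then*
$$\mathbb E\Big(s\sqrt{2rL}-\mathrm{Sum}(G_{I,S})\Big)_+\le s\sqrt{kL}\;\Gamma .$$

## 4 CONCLUSION

Each private step is an approximate arg-max of Gaussian scores, and the expected errors of the steps add up to $o(\eta_{\rm OPT})$ per entry. The Riemann sum from the non-private analysis then gives the constant $\frac{2\sqrt2}{3}$. The disjoint pools that supply independence in that analysis also keep the privacy cost equal to that of one step.

## A PROOFS FOR ONE SELECTION STEP

### A.1 Proof of Lemma 3.4

The residual $Y:=G_{11}-\widetilde G_{11}$ is symmetric, and $|Y|=(|G_{11}|-\theta)_+$. For $y\ge0$ we have $\phi(\theta+y)\le e^{-\theta^2/2}\phi(y)$. Hence, for $0<\lambda\le\theta$,
$$\mathbb Ee^{\pm\lambda Y}-1=2\int_0^\infty(\cosh\lambda y-1)\,\phi(\theta+y)\,dy\le e^{-\theta^2/2}\big(e^{\lambda^2/2}-1\big)\le\frac{\lambda^2}{\theta^2}.$$
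The last step uses $e^{\lambda^2/2}-1\le\frac{\lambda^2}{\theta^2}(e^{\theta^2/2}-1)$, which holds by convexity of the exponential.

Each $z_j-u_j$ is a sum of at most $k$ independent copies of $Y$, so Jensen's inequality gives
$$e^{\lambda\mathbb ED}\le\sum_{j\in P}\mathbb E\big[e^{\lambda(z_j-u_j)}+e^{-\lambda(z_j-u_j)}\big]\le2n\,e^{k\lambda^2/\theta^2}.$$
Thus $\mathbb ED\le2L/\lambda+k\lambda/\theta^2$. With $\lambda=\theta\min\{1,x\}$, the first term equals $2\max\{1,x\}\sqrt{kL}/\theta$ and the second is at most $\sqrt{kL}/\theta$. □

### A.2 Proof of Lemma 3.5

Write $z(S)=\sum_{j\in S}z_j$ and $u(S)=\sum_{j\in S}u_j$.

*The benchmark.* Fix $s$ disjoint groups of $N$ columns in $P$, and let $T$ consist of the column with the largest true score in each group. Each of these $s$ scores is distributed as $\sqrt r\max_{i\le N}Z_i$, so
$$\mathbb E\big(s\sqrt{2rL}-z(T)\big)_+\le s\sqrt{rL}\,\gamma_n\le s\sqrt{kL}\,\gamma_n .$$

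*The mechanism.* The normalizing constant of $\pi$ is at least $e^{\beta u(T)}$, so $u(T)-u(S)\le\beta^{-1}\log(1/\pi(S))$. Given $G$, the mean of $\log(1/\pi(S))$ is the entropy of $\pi$, which is at most $\log\binom{|P|}{s}\le sL$.

*Combining.* The functions $z$ and $u$ differ by at most $sD$ on every $s$-set. Therefore
$$\big(s\sqrt{2rL}-z(S)\big)_+\le\big(s\sqrt{2rL}-z(T)\big)_++2sD+\frac1\beta\log\frac1{\pi(S)}.$$
Take expectations. By Lemma 3.4 and the identity $L/\beta=\sqrt{kL}\cdot4\theta x/\varepsilon_0$, the three terms are at most $s\sqrt{kL}$ times the three terms of (1). □

## B PROOFS FOR THE BATCHED MECHANISM

### B.1 Proof of Proposition 3.2

*The schedule.* We have $(B+1)\kappa\le k\le(B+2)\kappa$. For $B=k-1$ this holds because $\kappa=1$. For $B\le\sqrt{k/3}$ we have $k\ge B(B+1)$, so $\kappa\ge B$ and $k\le(B+1)\kappa+B\le(B+2)\kappa$. It follows that $\kappa\le\kappa_b\le2\kappa$ and $p_B\le n$. Since $p_{b-1}\le((b-1)\kappa+1)n/k+\kappa-1$ for every $b\ge1$,
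$$|Q_b|\ge\kappa\Big(\frac nk-1\Big)\ge\frac{\kappa n}{2k}\ge\kappa_bN .$$

Column step $b$ reads only entries in $[p_{b-1}]\times Q_b$, and row step $b$ reads only entries in $Q_b\times[p_b]$. These two rectangles partition $[p_b]^2\setminus[p_{b-1}]^2$. So the $2B$ steps read from fixed, pairwise disjoint rectangles.

*Privacy.* The probability of a given sequence $(S_1,R_1,\dots,S_B,R_B)$ is a product of $2B$ selection probabilities. Each depends on $G$ only through its own rectangle, so changing one entry affects at most one factor. In that factor every clipped block sum moves by at most $2\theta$. The numerator and the normalizing constant thus each change by a factor of at most $e^{2\beta\theta}=e^{\varepsilon_0/2}$. Summing over sequences shows that the mechanism is $\varepsilon_0$-DP.

*Utility.* Number the steps $t=1,\dots,2B$. Step $t$ selects $s_t$ indices against $r_t\le k$ indices already chosen, where $s_t$ and $r_t$ are deterministic. Let $W_t$ be the sum of the entries it adds to the block, and let $W_0\sim N(0,\kappa^2)$ be the sum of the initial block. Then $k^2V=W_0+\sum_{t\ge1}W_t$.

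The choices made before step $t$ depend only on earlier rectangles and on independent coins. Conditionally on those choices, the entries read at step $t$ are i.i.d. $N(0,1)$, so Lemma 3.5 applies. As $\sum_ts_t\le2k$,
$$\sum_{t\ge1}\mathbb E\big(s_t\sqrt{2r_tL}-W_t\big)_+\le2k\sqrt{kL}\,\Gamma=\Gamma k^2\eta_{\rm OPT}.\tag{2}$$

Both steps of batch $b$ have $s_t\ge\kappa$ and $r_t\ge b\kappa$. Also $\sum_{b\le B}\sqrt b\ge\frac23B^{3/2}$ and $B\kappa/k\ge1-\frac2{B+2}$. With Bernoulli's inequality, these give
$$\sum_{t\ge1}s_t\sqrt{2r_tL}\ge\frac43(B\kappa)^{3/2}\sqrt{2L}=\Big(\frac{B\kappa}k\Big)^{3/2}k^2\eta_{\rm ALG}\ge\Big(1-\frac3B\Big)k^2\eta_{\rm ALG}.$$
Consequently
$$k^2(\eta_{\rm ALG}-V)_+\le\frac3Bk^2\eta_{\rm OPT}+|W_0|+\sum_{t\ge1}\big(s_t\sqrt{2r_tL}-W_t\big)_+ .$$
The claimed bound follows from (2) and $\mathbb E|W_0|\le\kappa\le k^2\eta_{\rm OPT}/B$.

*Online membership.* For the online class of Bhamidi et al. (2026), it suffices that, with the coins fixed, the leading $a\times a$ block of the output is determined by the leading $\lfloor an/k\rfloor\times\lfloor an/k\rfloor$ block of $G$, for every $a\le k$. List the chosen rows and columns in increasing order. A position $a\le\kappa$ holds the index $a\le\lfloor an/k\rfloor$. A position $a$ in batch $b$ has $a\ge b\kappa+1$, so $p_b\le\lfloor an/k\rfloor$. The first $b$ batches read and output only entries of $[p_b]^2$, as required.

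*Runtime.* Label the pool of a step $1,\dots,m$ and set $w_j=e^{\beta u_j}$. Let $F(j,a)$ be the sum of $\prod_{i\in A}w_i$ over $a$-subsets $A\subseteq\{j,\dots,m\}$. This table is filled by the recursion
$$F(j,a)=F(j+1,a)+w_jF(j+1,a-1).$$
Scan the pool and, with $a\ge1$ places left, accept $j$ with probability $w_jF(j+1,a-1)/F(j,a)$. The probabilities of the decisions telescope to $\pi(S)$. The scores and the table cost $O(mk)$ operations, and the pools have total size at most $n$. □

### B.2 Proofs of Theorem 3.1 and Corollary 3.3

In both statements $\varepsilon_0\le\varepsilon$, so Proposition 3.2 gives privacy, online membership and the runtime. In both, $B\to\infty$. We check that $\Gamma\to0$.

*The Gaussian maximum.* For fixed $a\in(0,\sqrt2)$,
$$\Pr\Big[\max_{i\le N}Z_i\le a\sqrt L\Big]\le\exp\big(-N\phi(a\sqrt L+1)\big)=\exp\big(-n^{1-a^2/2-o(1)}\big)\to0 .$$
The random variable defining $\gamma_n$ therefore tends to $0$ in probability. It is at most $\sqrt2+|Z_1|$, so $\gamma_n\to0$ by dominated convergence.

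*Clipping and privacy.* In Theorem 3.1 we have $k\ge\kappa\gg\log n$, so eventually $x\le1$. The last two terms of (1) are then
$$\frac6{\theta_n}+\frac{8B\theta_n\sqrt{\log n}}{\varepsilon\sqrt k}\to0 .$$
In Corollary 3.3 they sum to $10\sqrt{\max\{x,x^2\}/\varepsilon}$, which tends to $0$ by the hypothesis on $k$.

*Combining.* Proposition 3.2 now gives $\mathbb E(\eta_{\rm ALG}-V)_+=o(\eta_{\rm OPT})$. Hence $\mathbb EV\ge\eta_{\rm ALG}-o(\eta_{\rm OPT})$, and by Markov's inequality
$$\Pr\big[V<\eta_{\rm ALG}-\delta\,\eta_{\rm OPT}\big]\le\frac{\mathbb E(\eta_{\rm ALG}-V)_+}{\delta\,\eta_{\rm OPT}}\to0 .\qquad\square$$
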